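# HOW MANY PARAMETERS DOES AN IMPORTANCE SAMPLER NEED FOR UNIFORM VARIANCE REDUCTION IN PORTFOLIO CVaR?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how much variance reduction an importance sampling (IS) family with $m$ parameters can guarantee for the Conditional Value at Risk (CVaR) of every long–short portfolio of $d$ assets. The family may be arbitrary if its parameter is tuned continuously in the portfolio, and the tuning may be arbitrary if the family is exponential. Let $\beta\le 0.02$ be the tail level, $L=\log(1/\beta)$ and $k=d-1-m\ge1$. For normal asset losses, we prove that the best worst-case ratio $\mathcal R$ of the IS second moment to that of plain Monte Carlo satisfies $\log(1/\mathcal R)\asymp L^2/(k+L)$. When $k\le L$, it also satisfies $(\mathcal R/\beta)^{2/k}\asymp L/k$. All constants are absolute. Uniform logarithmic efficiency therefore takes $d-o(L)$ parameters, and the guaranteed reduction vanishes when $k\gg L^2$. The vanishing also occurs for smooth densities satisfying a Poincaré inequality and, at fixed $\beta$, for i.i.d. losses such as heavy-tailed Weibull ones. The lower bounds rest on a form of Gromov's waist inequality that depends only on $d-m$.

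## 1 INTRODUCTION

Let $X\in\mathbb R^d$ be a vector of asset losses and let $\Theta=\{\theta:\mathbf 1^\top\theta=1\}$ be the set of fully invested portfolios. Write $v_\beta(\theta)$ for the $(1-\beta)$-quantile of $\theta^\top X$. The CVaR of a portfolio is

$$C_\beta(\theta)=\min_u\left[u+\beta^{-1}E(\theta^\top X-u)^+\right],\tag{1}$$

and the minimum is attained at $u=v_\beta(\theta)$ (Rockafellar and Uryasev 2000). Only a fraction $\beta$ of ordinary samples contribute to the expectation in (1). IS can remove this waste for a given portfolio, but an optimiser needs a sampler that works wherever the optimum turns out to lie.

Deo, Murthy, and Sarker (2022) address this with a one-parameter family of transformations of $X$, whose parameter is retuned between the stages of a retrospective approximation scheme. For fixed $d$, they obtain logarithmic efficiency uniformly over a neighbourhood of the optimum. At the optimum, their variance is $o(\beta^{1-\varepsilon})$ times that of sample average approximation (SAA), for every $\varepsilon>0$. They note that other families can be used in the same scheme. They also point to a tension: a family must be rich enough to suit different decisions, yet simply parametrised if it is to be practical.

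This raises three questions. How far can $o(\beta^{1-\varepsilon})$ be improved by a better family? What does each additional parameter buy? Does a small family remain effective when the number of assets is large?

The existing literature does not, to our knowledge, answer them. The tutorial of Deo and Murthy (2023) gives guarantees of the same $\beta^{1-\varepsilon}$ type. He et al. (2024) and Aolaritei et al. (2025) design adaptive methods that match an oracle within a given family, leaving open how good that oracle is. Glasserman and Juneja (2008) study uniformity over thresholds for sums of random variables, and Barrera et al. (2016) obtain uniform variance reduction for a class of chance constraints. Lower bounds such as that of Chatterjee and Diaconis (2018) concern a given target and proposal. No obstruction for a single target applies here, since a mean shift handles any one normal portfolio equally well in every dimension.

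In this paper, we answer the three questions for linear portfolios of normal assets, up to absolute constants (Theorem 1). The result covers all continuously tuned families and all exponential families. For fixed $d$ and $m\le d-2$, the best worst-case variance ratio is of order $\beta L^{(d-1-m)/2}$, so each parameter buys a factor of order $\sqrt L$. When $d$ grows, what matters is the number of dimensions left untuned. For example, if $d\gg L^2$, then even $0.99d$ parameters leave some portfolio with asymptotically no variance reduction. Theorem 2 gives lower bounds of this last kind for non-normal losses.

The lower bounds start from the fact that all portfolios in a level set of the tuning rule share one sampler. Topological lower bounds for continuous parameter selection go back to DeVore, Howard, and Micchelli (1989) in approximation theory. Rauh (2013) bounds the dimension of exponential families that approximate all laws on a finite set. Our argument uses the convex partitions behind the waist inequality of Gromov (2003); see also Klartag (2017) and Akopyan and Karasev (2020). The usual inequality says that some level set has large neighbourhoods. To control a variance, we need a well-spread probability measure on the level set itself, with bounds that do not deteriorate with $d$. Theorem 3 derives such a measure from Gromov's partition.

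**Notation:** Throughout, $0<\beta\le0.02$ and $L=\log(1/\beta)$. The letters $c,C$ denote positive absolute constants, which may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. We write $|\cdot|$ for the Euclidean norm, $S^{d-1}$ for the unit sphere, $N$ for a standard normal variable and $G$ for a standard normal vector. The number $v$ is defined by $P(N>v)=\beta$. The standard normal tail bounds give

$$L\le v^2\le2L,\qquad P(N>v+t)\le\beta e^{-vt}\quad(t\ge0).\tag{2}$$

Results quoted from the literature are stated in Appendix A.

## 2 LIMITS OF VARIANCE REDUCTION WITH $m$ PARAMETERS

### 2.1 A General Model for Tuned Importance Sampling

**Assumption 1.** The law $P$ of $X$ has a Lebesgue density and convex support, and $E|X|^2<\infty$.

This assumption is in force throughout. It ensures that for $\theta\ne0$ the quantile $v_\beta(\theta)$ is unique, is continuous in $\theta$, and is exceeded with probability exactly $\beta$. Define the excess loss

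$$\phi_\theta(x)=(\theta^\top x-v_\beta(\theta))^+.$$

For a probability measure $Q$, let $q$ be the density with respect to $P$ of its absolutely continuous part, so that $Eq(X)\le1$. The IS estimator of $E\phi_\theta(X)$ based on one draw from $Q$ has second moment

$$M(Q,\theta)=E\left[\phi_\theta(X)^2/q(X)\right].$$

Here $0/0=0$, and $M=\infty$ if $Q$ misses part of the tail event. The choice $Q=P$ gives SAA.

**Definition 1.** An *$m$-parameter scheme* consists of a family $(Q_y)_{y\in\mathcal H}$ with $\mathcal H\subseteq\mathbb R^m$ and a tuning rule $h:\Theta\to\mathcal H$, such that at least one of the following holds:

- **(A)** The rule $h$ is continuous.
- **(B)** The set $\mathcal H$ is convex, and $y\mapsto1/q_y(x)\in(0,\infty]$ is convex for every $x$.

The family and the rule may depend on $P$ and $\beta$ in any way. Condition (A) puts no restriction on the family. It covers Algorithms 1 and 2 of Deo, Murthy, and Sarker (2022), with $m=0$ and $m=1$ respectively. In the latter, the target parameter $h(u,\theta)$ is continuous, and we evaluate it at $u=v_\beta(\theta)$.

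Condition (B) puts no restriction on the rule. It covers exponential families with any $m$ sufficient statistics, mixtures of $m+1$ fixed samplers, and families with log-convex likelihood ratios as in Aolaritei et al. (2025). Some condition is necessary, since a discontinuous injection of $\Theta$ into $\mathbb R$ would let one parameter index all the zero-variance samplers.

The quantity of interest is

$$\mathcal R_m(\beta)=\inf_{m\text{-parameter schemes}}\ \sup_{\theta\in\Theta}\ \frac{M(Q_{h(\theta)},\theta)}{M(P,\theta)}.\tag{3}$$

Since $(E\phi_\theta)^2\le\beta M(P,\theta)$, the same quantity defined with variances lies between $\mathcal R_m(\beta)-\beta$ and $\mathcal R_m(\beta)$. Uniform logarithmic efficiency means $\mathcal R_m(\beta)=\beta^{1-o(1)}$.

If $m\ge d-1$, the parameter can identify the portfolio and zero variance is possible. We therefore take $0\le m\le d-2$ and put

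$$k=d-1-m.$$

### 2.2 Matching Bounds for Normal Losses

**Theorem 1.** Let $X$ be normal with any mean and any nonsingular covariance. Then

$$\exp\left(-\frac{CL^2}{k+L}\right)\le\mathcal R_m(\beta)\le\exp\left(-\frac{cL^2}{k+L}\right).\tag{4}$$

If $k\le L$, then also

$$\beta\left(\frac{cL}{k}\right)^{k/2}\le\mathcal R_m(\beta)\le\beta\left(\frac{CL}{k}\right)^{k/2}.\tag{5}$$

The bounds involve $d$ and $m$ only through their difference. At this level of precision, adding a parameter has the same effect as removing an asset.

**Corollary 1.** In the setting of Theorem 1, let $\beta\to0$, and allow $d$, $m$ and the normal law to depend on $\beta$. Then:

1. $\mathcal R_m(\beta)=\beta^{1-o(1)}$ if and only if $k=o(L)$.
2. $\mathcal R_m(\beta)\to0$ if and only if $k=o(L^2)$.
3. $\mathcal R_m(\beta)\to1$ if and only if $k/L^2\to\infty$.

**Example 1.** Take one parameter and a fixed number $d\ge3$ of normal assets. The ratio $o(\beta^{1-\varepsilon})$ can be improved to order $\beta L^{(d-2)/2}$, uniformly over portfolios, and no further. In particular, the relative variance of the excess-loss estimator cannot be uniformly bounded. If instead $d\ge\varepsilon L$ for a fixed $\varepsilon>0$, no one-parameter scheme is uniformly logarithmically efficient. Uniform logarithmic efficiency with one parameter thus depends on $d$ being small compared with $L$.

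The obstruction persists on small neighbourhoods and without short sales.

**Proposition 1.** Let $X$ be as in Theorem 1.

(a) Fix $\theta_0\in\Theta$ and $\alpha\in(0,\pi/4]$. Let $U_\alpha$ be the set of $\theta\in\mathbb R^d$ with $\operatorname{corr}(\theta^\top X,\theta_0^\top X)>\cos\alpha$, and suppose $\alpha$ is small enough that $\mathbf 1^\top\theta>0$ on $U_\alpha$. If $\Theta$ is replaced by $\Theta\cap U_\alpha$, then (3) is at least $\beta(c\alpha^2L/k)^{k/2}$.

(b) Suppose the coordinates of $X$ are independent and $k'=\lfloor d/2\rfloor-1-m\ge1$. If $\Theta$ is replaced by the long-only portfolios, then (3) is at least $\beta(cL/k')^{k'/2}$.

By part (a), for a fixed normal law the order $\beta L^{k/2}$ is optimal on every fixed neighbourhood of a portfolio.

### 2.3 Lower Bounds Beyond Normal Losses

Write $\operatorname{Ent}(Z)=E[Z\log Z]-EZ\log EZ$.

**Theorem 2.** In parts (a) and (b), suppose $X$ has density $e^{-\psi}$ on $\mathbb R^d$, with $\psi\in C^2$ and $\nabla^2\psi\preceq\kappa I$.

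(a) If $\operatorname{var}g(X)\le C_P\,E|\nabla g(X)|^2$ for all Lipschitz $g$, then
$$\mathcal R_m(\beta)\ge1-52\,\kappa C_PL^2/k.$$

(b) If $\operatorname{Ent}(g(X)^2)\le2C_{LS}\,E|\nabla g(X)|^2$ for all Lipschitz $g$, then
$$\mathcal R_m(\beta)\ge\exp(-104\,\kappa C_{LS}L^2/k).$$

(c) Suppose instead that the coordinates of $X$ are i.i.d., with a fixed law that has a density, finite variance and an interval as its support. For fixed $\beta$, we have $\mathcal R_m(\beta)\to1$ whenever $d-m\to\infty$.

In each part, the hypotheses need only hold after an invertible affine change of variables.

Part (c) includes the Weibull marginals of shape $1/2$ used by Deo, Murthy, and Sarker (2022), in the case of independent assets.

**Remark 1.** These are worst-case results over portfolios, for the standard unbiased IS estimator. They do not concern a typical portfolio, or estimators that add control variates or stratification. The worst case is relevant to optimisation. For normal $X$, each $\theta_0\in\Theta$ is the unique minimiser of $C_\beta(\theta)-r^\top\theta$ for the return vector $r=\nabla C_\beta(\theta_0)$. For a scheme chosen before $r$ is known, the supremum in (3) is therefore a supremum over the optima of mean–CVaR problems.

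## 3 TWO SCHEMES WHICH ATTAIN THE BOUNDS

Suppose $X=\mu+A\tilde X$ with $A$ invertible. The excess loss of $\theta$ is a positive multiple of the excess loss, for $\tilde X$, of the direction

$$\omega=A^\top\theta/|A^\top\theta|.$$

The map $\theta\mapsto\omega$ is a homeomorphism from $\Theta$ onto an open hemisphere, and it preserves the ratio in (3). We may therefore index portfolios by directions. In the normal case we may also take $X=G$, so that $\phi_\omega(x)=(\omega^\top x-v)^+$.

Split vectors as $x=(x',x'')\in\mathbb R^m\times\mathbb R^{k+1}$. Both schemes below use the continuous rule $h(\omega)=\omega'$.

**Scheme 1 (conditioning).** Let $Q_y$ be the law of $G$ conditioned on

$$A_y=\left\{x:\ y^\top x'+\sqrt{1-|y|^2}\,|x''|>v\right\}.$$

This is the union of the tail events of all directions with $\omega'=y$, that is, their risk region in the sense of Fairbrother, Turner, and Wallace (2022). The conditioning involves only the two scalars $y^\top G'$ and $|G''|$.

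**Scheme 2 (transformation).** With $\delta=L/(8(k+L))$, let $Q_y$ be the law of

$$\left(G'+vy,\ (1-\delta)^{-1/2}G''\right).$$

This shifts the coordinates that the parameter describes and stretches the rest.

**Proposition 2.** Let $X=G$. For every direction $\omega$, the ratio $M(Q_{h(\omega)},\omega)/M(P,\omega)$ is at most $\beta(CL/k)^{k/2}$ under Scheme 1, provided $k\le L$. Under Scheme 2 it is at most $\exp(-L^2/(64(k+L)))$, for every $k\ge1$.

## 4 A WAIST INEQUALITY FOR TUNING RULES

The rule above is a linear projection. The next result shows that every continuous map has a level set carrying a measure at least as dispersed as the standard normal law on the kernel of a projection.

**Theorem 3.** Let $0\le m<p$ and let $g:\mathbb R^p\to\mathbb R^m$ be continuous. There is a random vector $Y\in\mathbb R^p$ such that $g(Y)$ is almost surely constant and, for all $\xi\in\mathbb R^p$ and $\lambda\ge0$,

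$$E\exp\left(\xi^\top Y-\frac\lambda2|Y|^2\right)\le(1+\lambda)^{-(p-m)/2}\exp\left(\frac{|\xi|^2}{2(1+\lambda)}\right).\tag{6}$$

Equality holds in (6) when $Y$ is standard normal on a subspace of dimension $p-m$ and $\xi$ lies in that subspace. At $\lambda=0$, the inequality says that $Y$ is subgaussian. For large $\lambda$, it bounds the mass of small balls.

Call a probability measure $\nu$ on a unit sphere *$k$-spread* if, for every unit vector $w$ and every $t\in[0,1]$,

$$\nu\{\omega:|w^\top\omega|\ge t\}\le3\min\left\{e^{-kt^2/4},\ (2-2t^2)^{k/2}\right\}.\tag{7}$$

Theorem 3 lets us eliminate both the family and the rule from the problem.

**Proposition 3.** Let $D$ be an open hemisphere of $S^{p-1}$, where $p=m+k+1$ and $k\ge1$. Let $\chi:\bar D\to S^{d-1}$ be continuous. Suppose that a family $(Q_y)$ and a rule $h:D\to\mathcal H\subseteq\mathbb R^m$ satisfy (A) or (B), and that for some finite $\rho$,

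$$M(Q_{h(\omega)},\chi(\omega))\le\rho\,M(P,\chi(\omega))\qquad\text{for all }\omega\in D.$$

Then there is a $k$-spread measure $\nu$ on $\bar D$ such that

$$(EF(X))^2\le\rho\,EF(X)^2,\qquad\text{where }F(x)=\left(\int\phi_{\chi(\omega)}(x)^2\,\nu(d\omega)\right)^{1/2}.\tag{8}$$

Except in the proof of Proposition 1, we take $p=d$ and $\chi$ the identity. The function $F$ is, up to normalisation, the classical optimal IS density for several integrands (see Hesterberg 1988). The lower bounds follow by showing that $F$ cannot be concentrated on a small set when $\nu$ is spread.

## 5 PROOFS

**Proof of Theorem 3:** For $m=0$, take $Y=G$. Assume $m\ge1$.

*Step 1: one convex cell.* Let $K$ be a convex body within distance $\varepsilon$ of an $m$-dimensional affine subspace. Let $G_K$ be $G$ conditioned on $K$, and put $b(K)=EG_K$ and $W=G_K-b(K)$. Define

$$\Lambda(s,\eta)=\log E\exp(\eta^\top W-s|W|^2/2),\qquad s\ge0.$$

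The origin is interior to the support of $W$, so $\Lambda(s,\cdot)$ is coercive with positive definite Hessian. It has a unique minimiser $\eta_s$, which is smooth in $s$ by the implicit function theorem. Put $\gamma(s)=\Lambda(s,\eta_s)$. Since $EW=0$, we have $\gamma(0)=0$.

Let $E_s$ denote expectation after tilting by $\exp(\eta_s^\top W-s|W|^2/2)$. The first-order condition gives $E_sW=0$. The tilted law is a normal law with covariance $(1+s)^{-1}I$ conditioned on a convex set, so by (F2) its covariance is at most $(1+s)^{-1}I$. The component of $W$ orthogonal to the affine subspace stays within $\varepsilon$ of a fixed point. Hence

$$-2\gamma'(s)=E_s|W|^2=\operatorname{tr}\operatorname{cov}_s(W)\le\frac m{1+s}+\varepsilon^2.$$

Integrating, for every $\eta$,

$$\Lambda(\lambda,\eta)\ge\gamma(\lambda)\ge-\frac m2\log(1+\lambda)-\frac{\lambda\varepsilon^2}2.$$

Write $\Phi(x)=\exp(\xi^\top x-\lambda|x|^2/2)$ and take $\eta=\xi-\lambda b(K)$. Then $E\Phi(G_K)=\Phi(b(K))e^{\Lambda(\lambda,\eta)}$, so

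$$\Phi(b(K))\le(1+\lambda)^{m/2}e^{\lambda\varepsilon^2/2}\,E\Phi(G_K).\tag{9}$$

*Step 2: summing over a partition.* Let $B$ be the centred ball of radius $1/\varepsilon$. The map $K\mapsto g(b(K))$ is Hausdorff-continuous on convex bodies. By (F1), we can partition $B$ into convex bodies $K_i$, each within $\varepsilon$ of an $m$-dimensional affine subspace, with all the values $g(b(K_i))$ equal.

Let $Y_\varepsilon$ equal $b(K_i)$ with probability $P(G\in K_i\mid G\in B)$. Averaging (9) gives

$$E\Phi(Y_\varepsilon)\le\frac{(1+\lambda)^{m/2}e^{\lambda\varepsilon^2/2}}{P(G\in B)}\,(1+\lambda)^{-p/2}\exp\left(\frac{|\xi|^2}{2(1+\lambda)}\right)$$

for all $\xi$ and $\lambda$. The case $\lambda=0$ shows that the $Y_\varepsilon$ are tight as $\varepsilon\to0$. Let $Y$ be a subsequential limit in distribution. Since $\Phi$ is continuous and nonnegative, $Y$ satisfies (6). Finally, $g(Y)$ is a limit in distribution of constants, so it is constant. ∎

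**Proof of Proposition 3:** Write $\varphi_\omega=\phi_{\chi(\omega)}$. The function $(\omega,x)\mapsto\varphi_\omega(x)$ is continuous on $\bar D\times\mathbb R^d$, and it is bounded by $|x|+B_0$ for some constant $B_0$. For $\varepsilon>0$, put

$$\varphi^\varepsilon_\omega(x)=(\varphi_\omega(x)-\varepsilon)^+\,\mathbf 1\{|x|\le1/\varepsilon\}.$$

*Step 1: a continuous rule.* We claim there is a continuous $h_\varepsilon:D\to\mathcal H$ with

$$E\left[(\varphi^\varepsilon_\omega)^2/q_{h_\varepsilon(\omega)}\right]\le\rho\,(E\varphi_\omega^2+\varepsilon)\qquad\text{for all }\omega\in D.\tag{10}$$

Under (A), take $h_\varepsilon=h$. Under (B), each $\omega_0\in D$ has a neighbourhood on which $\varphi^\varepsilon_\omega\le\varphi_{\omega_0}$ pointwise and $E\varphi_{\omega_0}^2\le E\varphi_\omega^2+\varepsilon$. Choose a locally finite continuous partition of unity $(\zeta_i)$ subordinate to these neighbourhoods, with corresponding centres $\omega_i$. Set $h_\varepsilon=\sum_i\zeta_i\,h(\omega_i)$. By convexity, the left side of (10) is at most $\sum_i\zeta_i(\omega)E[\varphi_{\omega_i}^2/q_{h(\omega_i)}]$, and (10) follows.

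*Step 2: a shared sampler.* Let $\mathbf e$ be the pole of $D$. Let $\pi_\varepsilon(x)$ be the unit vector in the direction of

$$x+(|\mathbf e^\top x|-\mathbf e^\top x+\varepsilon)\,\mathbf e.$$

For $\varepsilon>0$, this defines a continuous map $\mathbb R^p\to D$. Apply Theorem 3 to $h_\varepsilon\circ\pi_\varepsilon$ to obtain a vector $Y_\varepsilon$, and let $\nu_\varepsilon$ be the law of $\pi_\varepsilon(Y_\varepsilon)$. Then $\nu_\varepsilon$-almost all directions are assigned the same density $q$.

Put $F_\varepsilon=(\int(\varphi^\varepsilon_\omega)^2\,d\nu_\varepsilon)^{1/2}$. The Cauchy–Schwarz inequality and (10) give

$$(EF_\varepsilon)^2\le E[F_\varepsilon^2/q]\,Eq\le\rho\left(\int E\varphi_\omega^2\,\nu_\varepsilon(d\omega)+\varepsilon\right).\tag{11}$$

As before, $Y_\varepsilon$ converges in distribution along a sequence $\varepsilon\to0$ to some $Y$ satisfying (6). Taking $\xi=0$ and $\lambda\to\infty$ shows that $P(Y=0)=0$. The map $(\varepsilon,x)\mapsto\pi_\varepsilon(x)$ is continuous at $(0,x)$ for $x\ne0$, so $\nu_\varepsilon$ converges weakly to the law $\nu$ of $\pi_0(Y)$. Thus $F_\varepsilon\to F$ pointwise, and dominated convergence turns (11) into (8).

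*Step 3: $\nu$ is $k$-spread.* Fix a unit vector $w$. Substitute $\xi=\sqrt\tau Nw$ in (6), with $N$ independent of $Y$, and average over $N$. Since $p-m=k+1$, for $0\le\tau<1+\lambda$ we get

$$E\exp\left(\frac\tau2(w^\top Y)^2-\frac\lambda2|Y|^2\right)\le(1+\lambda)^{-k/2}(1+\lambda-\tau)^{-1/2}.$$

For $t<1$, choose $\tau=1/(2-2t^2)$ and $\lambda=\tau t^2$. The exponent is nonnegative whenever $|w^\top Y|\ge t|Y|$, so

$$P(|w^\top Y|\ge t|Y|)\le\sqrt2\left(\frac{2-2t^2}{2-t^2}\right)^{k/2}.$$

The case $t=1$ follows by taking limits. The fraction is at most $\min\{1-t^2/2,\ 2-2t^2\}$. Moreover, $\pi_0(Y)$ is either $Y/|Y|$ or its reflection in $\mathbf e^\perp$. A union bound over $w$ and its reflection gives (7), since $2\sqrt2<3$. ∎

The next two lemmas bound the gradient of $F$ from above and its size from below.

**Lemma 1.** Let $\chi$ be the identity and let $\nu$ be $k$-spread. Then $F$ is $(3/\sqrt k)$-Lipschitz, and $E|\nabla F(X)|^2\le7\beta L/k$.

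*Proof.* If $\nu(J)=a$ and $|w|=1$, then (7) gives

$$\int_J(w^\top\omega)^2\,d\nu\le\int_0^\infty\min\{a,3e^{-ks/4}\}\,ds=\frac{4a}k\log\frac{3e}a.\tag{12}$$

For $a=1$ this is less than $9/k$. By the triangle inequality in $L^2(\nu)$,

$$|F(x+sw)-F(x)|^2\le\int(\phi_\omega(x+sw)-\phi_\omega(x))^2\,d\nu.$$

The integrand is at most $s^2(w^\top\omega)^2$, which proves the Lipschitz bound.

For each $\omega$ outside $J_x=\{\omega:\omega^\top x\ge v_\beta(\omega)\}$, the integrand vanishes once $s$ is small. By dominated convergence, at every point of differentiability $|\nabla F(x)|^2$ is at most the right side of (12) with $a=\nu(J_x)$. That expression is concave in $a$, and $E\nu(J_X)=\beta$. Hence

$$E|\nabla F(X)|^2\le\frac{4\beta}k\,(L+\log(3e))\le\frac{7\beta L}k,$$

where we used $L>3.9$. ∎

**Lemma 2.** If $X$ has density $f=e^{-\psi}$ with $\nabla^2\psi\preceq\kappa I$, then $E\phi_\omega(X)^2\ge e^{-2}\beta/(\kappa L)$ for every unit vector $\omega$.

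*Proof.* The Hessian bound gives $f(x+t\omega)f(x-t\omega)\ge e^{-\kappa t^2}f(x)^2$. Let $S(u)=P(\omega^\top X>u)$. The Cauchy–Schwarz inequality on $\{\omega^\top x>u\}$ yields

$$S(u+t)S(u-t)\ge e^{-\kappa t^2}S(u)^2.$$

Thus $-\log S(u)-\kappa u^2/2$ is continuous and midpoint concave, hence concave. Taking a supergradient at $v_\beta(\omega)$, we find a number $a$ such that

$$0\le-\log S(v_\beta(\omega)+t)\le L+at+\kappa t^2/2\qquad\text{for all }t\in\mathbb R.$$

The quadratic is nonnegative, so $a^2\le2\kappa L$. At $t=(\kappa L)^{-1/2}$ it is therefore at most $L+2$. Now use $E\phi_\omega^2\ge t^2S(v_\beta(\omega)+t)$. ∎

**Proof of Theorem 2:** Take any scheme whose worst-case ratio $\rho$ is finite, and let $F$ be given by Proposition 3. By the first paragraph of Section 3, we may work in any affine coordinates.

In parts (a) and (b), Lemmas 1 and 2 give

$$E|\nabla F|^2\le\frac{7e^2\kappa L^2}k\,EF^2\le\frac{52\,\kappa L^2}k\,EF^2.$$

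Part (a) follows because $\rho\ge(EF)^2/EF^2=1-\operatorname{var}F/EF^2$.

For (b), rescale so that $EF^2=1$. Jensen's inequality under the probability measure $F^2\,dP$ gives $\operatorname{Ent}(F^2)\ge-2\log EF$. Therefore $\rho\ge(EF)^2\ge\exp(-2C_{LS}E|\nabla F|^2)$, as required.

For (c), we show that $\operatorname{var}F\to0$ while $EF^2$ stays bounded below, uniformly over $k$-spread measures. Write $X_i=T(G_i)$ by the quantile transform. Given $\varepsilon>0$, choose a Lipschitz function $T_0$ such that $T(N)-T_0(N)$ has mean zero and variance at most $\varepsilon^2$. Put $X^0_i=T_0(G_i)$. Then

$$E|F(X)-F(X^0)|^2\le\int E\left(\omega^\top(X-X^0)\right)^2d\nu\le\varepsilon^2.$$

By Lemma 1 and the Gaussian Poincaré inequality in (F3),

$$\sqrt{\operatorname{var}F(X)}\le\varepsilon+3\operatorname{Lip}(T_0)/\sqrt k.$$

Hence the variance tends to zero as $k\to\infty$.

Next, we claim that $\sup P(u\le\omega^\top X\le u+t)\to0$ as $t\to0$, where the supremum is over $d$, unit vectors $\omega$ and $u\in\mathbb R$. Along any sequence with $t\to0$, pass to a subsequence on which $\max_i|\omega_i|$ is either bounded below or tends to zero.

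- In the first case, condition on all coordinates except one with the largest weight, and use the uniform continuity of the distribution function of $X_1$.
- In the second case, Lindeberg's theorem gives uniform convergence of the standardised distribution functions to the normal one.

This proves the claim. Fix $t>0$ for which the supremum is at most $\beta/2$. Then $E\phi_\omega^2\ge t^2\beta/2$ for all $d$ and $\omega$, so $EF^2\ge t^2\beta/2$. Since also $\mathcal R_m(\beta)\le1$, part (c) follows. ∎

For small $k$ we need a finer estimate, based on the overlap between tail events.

**Lemma 3.** In Proposition 3, let $X=G$. Suppose that for some $\eta>0$ and all $\omega,\tilde\omega\in\bar D$,

$$1-(\chi(\omega)^\top\chi(\tilde\omega))^2\ge\eta\left(1-(\omega^\top\tilde\omega)^2\right).$$

Then $\rho\ge\beta(c\eta L/k)^{k/2}$.

*Proof.* Let $\Psi(z)$ be $((z-v)^+)^2$, normalised so that $E\Psi(N)=1$. By (2), $E((N-v)^+)^4\le24\beta/L^2$. Together with Lemma 2, this gives $E\Psi(N)^2\le C_0/\beta$, where $C_0=24e^4$.

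Put $U=F(G)^2/EF(G)^2=\int\Psi(\chi(\omega)^\top G)\,d\nu$. Hölder's inequality gives $1=(EU)^3\le(E\sqrt U)^2EU^2$. By (8), therefore,

$$\rho\ge1/EU^2.$$

Let $N,\tilde N$ be jointly normal standard variables with correlation $\pm t$, where $t\in[0,1]$. Hypercontractivity (F4) and interpolation between the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ give

$$E\Psi(N)\Psi(\tilde N)\le\|\Psi(N)\|_{1+t}^2\le\left(\frac{C_0}\beta\right)^{2t/(1+t)}\le\frac{C_0}\beta\,e^{-L(1-t^2)/4}.$$

The last step uses $(1-t)/(1+t)\ge(1-t^2)/4$.

Now let $\omega,\tilde\omega$ be independent with law $\nu$, and put $Z=1-(\omega^\top\tilde\omega)^2$. By (7), $P(Z\le z)\le3(2z)^{k/2}$ for all $z\ge0$. With $a=\eta L/4$,

$$EU^2\le\frac{C_0}\beta\,Ee^{-aZ}\le\frac{3C_0}\beta\int_0^\infty ae^{-az}(2z)^{k/2}\,dz=\frac{3C_0}\beta\,\Gamma\!\left(\frac k2+1\right)\left(\frac8{\eta L}\right)^{k/2}.$$

Use $\Gamma(k/2+1)\le k^{k/2}$. Since $k\ge1$, the factor $3C_0$ can be absorbed into $c$. ∎

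**Proof of Proposition 2:** Write $y=\omega'$, $z=|y|^2$ and $j=k+1$.

*Scheme 1.* The tail event of $\omega$ lies in $A_y$, so the ratio equals $P(G\in A_y)$. Consider the two normal processes

$$y^\top G'+\sqrt{1-z}\,w^\top G''\qquad\text{and}\qquad w^\top G'',\qquad w\in S^k.$$

Both have unit variances. The first has the larger covariances, because $z+(1-z)w^\top\tilde w\ge w^\top\tilde w$. The variable $|G''|$ has density proportional to $r^ke^{-r^2/2}$, so Slepian's inequality (F5) gives

$$P(G\in A_y)\le P(|G''|>v)=\frac{2\beta\,E[N^k\mid N>v]}{E|N|^k}.$$

By (2), given $N>v$, the excess $N-v$ is stochastically smaller than an exponential variable with mean $1/v$. Since $k\le L\le v^2$, Minkowski's inequality gives

$$E[N^k\mid N>v]\le(v+k/v)^k\le(8L)^{k/2}.$$

Stirling's formula gives $E|N|^k\ge(ck)^{k/2}$, and the first bound follows.

*Scheme 2.* Here

$$1/q_y(x)=(1-\delta)^{-j/2}\exp\left(-v\,y^\top x'+v^2z/2-\delta|x''|^2/2\right).$$

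The measure $dP/q_y$ is thus $e^{v^2z}(1-\delta^2)^{-j/2}$ times a normal law. Under that law, $\omega^\top x$ has mean $-vz$ and variance $\sigma^2=(1+\delta z)/(1+\delta)\le1$. Consequently $M(Q_y,\omega)=E[((N-v)^+)^2\,r(N)]$, where

$$r(t)=\sigma^{-1}(1-\delta^2)^{-j/2}\exp\left(v^2z-\frac{(t+vz)^2}{2\sigma^2}+\frac{t^2}2\right).$$

The function $r$ is nonincreasing on $[0,\infty)$, so the ratio is at most $r(v)$. The identity

$$(1+z)^2(1+\delta)-(1+\delta z)(1+\delta+2z)=z(1-\delta)(\delta+z)$$

shows that $(1+z)^2/\sigma^2\ge1+\delta+2z$. Therefore

$$r(v)\le\sqrt{1+\delta}\,(1-\delta^2)^{-j/2}e^{-\delta v^2/2}\le\exp\left((k+L)\delta^2-\frac{\delta L}4\right).$$

Here we used $\delta\le1/8$, $j\le k+L$ and $v^2\ge L\ge2$. Substituting the value of $\delta$ gives the second bound. ∎

**Proof of Theorem 1:** Reduce to $X=G$ as in Section 3. The upper bounds are Proposition 2. Lemma 3, with $\chi$ the identity and $\eta=1$, gives the lower bound in (5).

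For $k\le L$, that bound is at least $e^{-CL}$, which gives the lower bound in (4). For $k\ge L$, apply Theorem 2(b) with $\kappa=C_{LS}=1$, using (F3). ∎

**Proof of Corollary 1:** Parts 2 and 3 follow from (4). If $k=o(L)$, then $k\log(CL/k)=o(L)$, and (5) gives $\mathcal R_m(\beta)=\beta^{1-o(1)}$.

Conversely, suppose $k\ge\varepsilon L$ along a subsequence. We may take $\varepsilon\le\min\{1,c/2\}$, with $c$ as in (5). Appending constant coordinates to the parameter preserves both (A) and (B), so we may reduce $k$ to $k_0=\lfloor\varepsilon L\rfloor$. Then (5) gives $\mathcal R_m(\beta)\ge\beta\,2^{k_0/2}$, which is not $\beta^{1-o(1)}$. ∎

**Proof of Proposition 1:** In each part we construct a map $\chi$ and apply Lemma 3.

(a) After standardising $X$, the directions of $\Theta\cap U_\alpha$ form an open cap of angular radius $\alpha$. Let $D$ be the hemisphere with the same pole, and let $\chi$ multiply the polar angle by $r=2\alpha/\pi$.

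Since $\sin(rs)\ge r\sin s$ on $[0,\pi/2]$, the map $\chi$ multiplies lengths of curves by at least $r$. The closed cap is geodesically convex. Hence two points at angle $s$ are mapped to points at an angle $\tilde s\in[rs,\pi/2]$, and so $\sin\tilde s\ge(2r/\pi)\sin s$. Lemma 3 applies with $\eta=(4\alpha/\pi^2)^2$.

(b) Standardising coordinatewise preserves the positive orthant. Let $p=\lfloor d/2\rfloor$ and $\chi(\omega)=(\omega^+,\omega^-)$, where positive and negative parts are taken coordinatewise. Append a zero coordinate if $d$ is odd. Each $\chi(\omega)$ is the direction of a long-only portfolio.

We have $t=\chi(\omega)^\top\chi(\tilde\omega)\ge0$, and so

$$1-t^2\ge\tfrac12|\chi(\omega)-\chi(\tilde\omega)|^2\ge\tfrac14|\omega-\tilde\omega|^2\ge\tfrac14\left(1-(\omega^\top\tilde\omega)^2\right).$$

Lemma 3 applies with $\eta=1/4$ and with $k'$ in place of $k$. ∎

## A RESULTS QUOTED FROM THE LITERATURE

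**(F1) Convex partitions** (Gromov 2003; in this form, Akopyan and Karasev 2020, Theorem 2.1). Let $B\subset\mathbb R^p$ be a ball, equipped with a measure whose density is bounded above and below by positive constants. Let $1\le m\le p$, and let $\mathcal F$ be a Hausdorff-continuous map from the convex bodies in $B$ to $\mathbb R^m$. For every $\varepsilon>0$, the ball can be divided into finitely many convex bodies with disjoint interiors, equal measures and equal values of $\mathcal F$, each lying within $\varepsilon$ of an $m$-dimensional affine subspace.

**(F2) Covariance bound** (Brascamp and Lieb 1976). A normal law with covariance $\sigma^2I$, conditioned on a convex body, has covariance at most $\sigma^2I$.

**(F3) Gaussian functional inequalities** (Gross 1975). For Lipschitz $g$, we have $\operatorname{Ent}(g(G)^2)\le2E|\nabla g(G)|^2$, and consequently $\operatorname{var}g(G)\le E|\nabla g(G)|^2$.

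**(F4) Hypercontractivity** (Nelson 1973). If $N,\tilde N$ are jointly normal standard variables with correlation $\pm t$, where $t\in[0,1]$, then $E[a(N)b(\tilde N)]\le\|a(N)\|_{1+t}\|b(\tilde N)\|_{1+t}$ for nonnegative functions $a,b$.

**(F5) Comparison of maxima** (Slepian 1962). Suppose two continuous centred normal processes on a compact metric space have equal variances, and the first has pointwise larger covariances. Then the supremum of the first is stochastically smaller than that of the second.
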